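# THE LIMITS OF THE PARALLEL ARROW-HURWICZ ALGORITHM UNDER THE PARTIAL DUNN PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel Arrow-Hurwicz algorithm, with stepsizes $\varepsilon$ and $\rho$, is applied to a convex-concave function which has a saddle point, an $L$-Lipschitz primal derivative and the partial Dunn property with constant $D$. For unconstrained quadratic problems in finite dimension, convergence is guaranteed exactly when $\varepsilon L<2$ and $\rho D<1$. This criterion is shown to be false in general: periodic orbits exist for $\varepsilon L=6/5$ and some $\rho D<1$, and for $\rho D=9/10$ and some $\varepsilon L<2$. However, when $\varepsilon L$ is below an absolute constant, $\rho D<1$ is the exact condition, with or without constraints.

In that range, and also for $\varepsilon L\le1$ and $\rho D\le3/4$, the worst-case residual of the last iterate has the exact order $k^{-1/2}$. This holds although, for any stepsizes, the iterates may be exponentially sensitive to the starting point.

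## 1. Introduction

Let $\Lambda$ be a differentiable convex-concave function over a product $\mathcal V\times\Pi$ of Hilbert spaces, and suppose that it has a saddle point $x^\sharp$ over a closed convex set $\mathcal V^{\rm ad}\times\Pi^{\rm ad}$. The parallel Arrow-Hurwicz algorithm, also called simultaneous gradient descent-ascent, updates $x^k=(v^k,\pi^k)$ by

$$v^{k+1}=\mathrm{proj}_{\mathcal V^{\rm ad}}\big(v^k-\varepsilon\Lambda'_v(x^k)\big),\qquad \pi^{k+1}=\mathrm{proj}_{\Pi^{\rm ad}}\big(\pi^k+\rho\Lambda'_\pi(x^k)\big).\tag{1.1}$$

Set $\Psi=(\Lambda'_v,-\Lambda'_\pi)$. Two assumptions are made throughout, over the whole space:

- $\Lambda'_v(\cdot,\pi)$ is $L$-Lipschitz for every $\pi$;
- $\Psi$ has the *partial Dunn property*, that is,

$$\langle\Psi(x_1)-\Psi(x_2),x_1-x_2\rangle\ge\frac1D\,|\Lambda'_\pi(x_1)-\Lambda'_\pi(x_2)|^2 .\tag{1.2}$$

Property (1.2) holds for augmented Lagrangians of convex programs. It also holds when $\Lambda'$ is Lipschitz and $\Lambda$ is strongly convex in $v$, uniformly in $\pi$.

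Renaud and Cohen [10] introduced (1.2) and treated (1.1) by means of a nonsymmetric auxiliary operator. Their Corollary 4.8 states that weak cluster points exist and are saddle points when, after elimination of a free parameter,

$$\varepsilon L<1,\qquad \rho D<\frac{1-\varepsilon L}{2-\varepsilon L}.\tag{1.3}$$

They obtain weak convergence of the whole sequence if $\Lambda'$ is weakly continuous. Their rates require a strong monotonicity condition or a Lipschitz condition on the inverse operator. We ask how far (1.3) can be relaxed, and what the rate is without these additional conditions.

The order $k^{-1/2}$ for the last residual is known to be exact for the proximal algorithm (see Gu and Yang [5]). It is also exact for the extragradient and optimistic methods (see Golowich et al. [3] and Cai, Oikonomou and Zheng [1]). With a bilinear coupling, many primal-dual schemes are averaged in a fixed metric, as in Condat [2], which gives the same upper bound. For (1.1), Lee, Cho and Yun [7] determined the complexity in the strongly convex-strongly concave case. We know of no last-iterate rate and no exact stepsize threshold under the two assumptions above.

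The contribution of this paper consists of counterexamples and of convergence results which bound them from the other side. Quadratic problems suggest that (1.3) might be replaced by $\varepsilon L<2$, $\rho D<1$. We construct periodic orbits inside this rectangle. We then show that a whole segment of its side $\rho D=1$ does belong to the boundary of the region of guaranteed convergence. Finally, we obtain the exact order of the last residual in a region which contains (1.3). The remainder of the boundary is not determined.

Several tools are borrowed.

- Cycles inside the stability region of quadratic problems were found for the heavy-ball method by Lessard, Recht and Packard [8]. The use of roots of unity to build them comes from Goujaud, Taylor and Dieuleveut [4].
- Interpolation by a maximum of quadratic functions, followed by conjugation, follows Taylor, Hendrickx and Glineur [11].
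- The convergence proof uses the multipliers of Zames and Falb [13] and of Willems and Brockett [12], with a continuation argument in the manner of Megretski and Rantzer [9].
- Our class turns out to be equivalent to that of blockwise smooth convex functions. Kamri et al. [6] studied two-point inequalities for these functions and showed that they do not characterize interpolation. We use inequalities involving many points (Lemma A.1).

Section 2 describes the class and treats quadratic functions. The counterexamples are in §3. The convergence results are stated in §4 and proved in the appendices.

## 2. Basic results

### 2.1. Normalization

From now on we use the variables $v/\sqrt\varepsilon$ and $\pi/\sqrt\rho$, and all norms refer to them. Both stepsizes become $1$, and $L$ and $D$ become

$$l=\varepsilon L,\qquad d=\rho D.$$

Let $\mathcal C(l,d)$ be the corresponding class of functions $\Lambda$. It increases with $l$ and $d$. The map $x^k\mapsto x^{k+1}$ is denoted by $T$, and $|x^{k+1}-x^k|$ is called the *residual*.

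### 2.2. A convex description of the class

Introduce the indefinite quadratic form

$$q(a,u)=\frac{|a|^2}{2l}-\frac d2|u|^2 .$$

A proper l.s.c. function $\Theta$ on $\mathcal V\times\Pi$ is *admissible* if both $\Theta$ and $\Theta-q$ are convex.

**Lemma 2.1.** *Let $\Lambda$ be differentiable and convex-concave, with $\Lambda'_v(\cdot,\pi)$ $l$-Lipschitz. Then $\Lambda\in\mathcal C(l,d)$ if and only if $\Omega=\Lambda+\frac d2|\pi|^2$ is convex. In that case $\Lambda'$ is Lipschitz, with a constant depending only on $l$ and $d$, and there is an admissible $\Theta$ such that*

$$\Lambda'(v,\pi)=(a,b)\ \Longrightarrow\ (v,-b)\in\partial\Theta(a,\pi+b/d).\tag{2.1}$$

*Conversely, for every admissible $\Theta$ there is $\Lambda\in\mathcal C(l,d)$ for which (2.1) is an equivalence.*

*Proof.* Write $u=\pi+b/d$, so that $\Omega'=(a,du)$. Let $\Delta$ denote a difference between two points. Inequality (1.2) is equivalent to each of

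$$\langle\Delta a,\Delta v\rangle-\langle\Delta b,\Delta u\rangle\ge0,\qquad \langle\Delta\Omega',\Delta x\rangle\ge d|\Delta u|^2.\tag{2.2}$$

Hence it implies the convexity of $\Omega$.

Suppose that $\Omega$ is convex, and set

$$R(a,u)=\sup_x\big\{\langle a,v\rangle+d\langle u,\pi\rangle-\Omega(x)\big\}.$$

Moving $v$ by $(a-a(x))/l$ increases the expression in braces by at least $|a-a(x)|^2/2l$. Adding this term inside the braces therefore leaves the supremum unchanged. Thus $R-|a|^2/2l$ is a supremum of affine functions.

By concavity of $\Lambda$ in $\pi$, the same argument applies to the term $\frac d2|u-u(x)|^2$. Thus $\Theta=R-\frac d2|u|^2$ is also a supremum of affine functions, and it is admissible. The affine function indexed by $x$ has slope $(v,-b)$ and is active at $(a(x),u(x))$. This proves (2.1), and (2.2) follows by monotonicity. The two convexity properties make $R$ strongly convex, so $\Omega'$ is Lipschitz.

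Given an admissible $\Theta$, define

$$\Lambda(v,\pi)=\max_{a,u}\Big\{\langle a,v\rangle-\Theta(a,u)-\frac d2|u-\pi|^2\Big\}.$$

This function is convex-concave. Since $R=\Theta+\frac d2|u|^2$ is strongly convex, the maximizer is unique and $\Lambda'=(a,d(u-\pi))$. The optimality condition gives the equivalence in (2.1), hence (2.2). Convexity of $R-|a|^2/2l$ gives $\langle\Delta a,\Delta v\rangle\ge|\Delta a|^2/l$ when $\Delta\pi=0$. □

### 2.3. Quadratic functions

**Proposition 2.2.** *Consider unconstrained finite-dimensional problems in which $\Lambda\in\mathcal C(l,d)$ is quadratic and has a saddle point.*

1. *Algorithm (1.1) converges for all such problems and all starting points if and only if $l<2$ and $d<1$.*
2. *For all $l,d>0$ there is $c>0$ such that, for every $k$, one such problem on $\mathbb R\times\mathbb R$ has an orbit with $|x^0-x^\sharp|=1$ and $|x^{k+1}-x^k|\ge c/\sqrt{k+1}$.*

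*Proof.* Take $x^\sharp=0$, $l<2$ and $d<1$. Let $t$ be an eigenvalue of $\Psi$, with complex eigenvector $(v,\pi)$. Symmetry of $\Lambda''$ shows that $t(|v|^2-|\pi|^2)$ is real.

If $t$ is not real, then $|v|=|\pi|$, and (1.2) gives $2\,\mathrm{Re}\,t\ge|t|^2/d$. Hence $|1-t|<1$. If $t$ is real, then $0\le t\le\max(l,d)<2$, because the symmetric part of $\Psi$ is $\mathrm{diag}(\Lambda''_{vv},-\Lambda''_{\pi\pi})$. A zero eigenvalue of a monotone matrix is semisimple. Convergence follows.

For $l\ge2$, the function $lv^2/2$ is a counterexample. For $0<h\le l$, the function $hv^2/2+\sqrt{hd}\,v\pi$ belongs to $\mathcal C(l,d)$ and has a unique saddle point. It satisfies $\det T=1-h+hd$, so it is a counterexample when $d\ge1$.

Finally, take $h=\min(l,d,1/2)/(k+1)$. Then $\det\Psi=hd$ and $|\Psi|\le2\sqrt{hd}$, so $|\Psi x|\ge\frac12\sqrt{hd}\,|x|$. Since $|T^k|\ge(1-h)^{k/2}\ge2^{-1/2}$, the second assertion follows. □

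## 3. Counterexamples

All problems in this section are unconstrained.

### 3.1. Periodic orbits

**Theorem 3.1.** *In each of the following cases, there is $\Lambda\in\mathcal C(l,d)$ which has a saddle point and for which (1.1) has a nonconstant periodic orbit:*

1. *$l=6/5$ and some $d<1$, on $\mathbb R^4\times\mathbb R^2$, with period $6$;*
2. *$d=9/10$ and some $l<2$, on $\mathbb R^5\times\mathbb R^2$.*

The orbit combines a slow rotation of $(v,\pi)$ with faster oscillations of $v$ alone. We first describe the construction common to both cases.

Let $\xi=e^{2\pi i/N}$, and let $\xi_1,\dots,\xi_J\ne1$ be further $N$-th roots of unity. Set $t_k=(\xi_1^k,\dots,\xi_J^k)$, where a coordinate with $\xi_j=-1$ is taken to be real. For $A,B>0$ and $d<1$, define

$$a_k=(\sqrt A\,\xi^k,t_k),\qquad v_k=\Big(\frac{\sqrt A\,\xi^k}{1-\xi},\Big(\frac{\xi_j^k}{1-\xi_j}\Big)_j\Big),\qquad b_k=\sqrt B\,\xi^k,\qquad \pi_k=\frac{b_k}{\xi-1}.$$

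Then $v_{k+1}=v_k-a_k$ and $\pi_{k+1}=\pi_k+b_k$. Moreover $\pi_k+b_k/d=U\xi^k$, where

$$|U|^2=B\big(|1-\xi|^{-2}+(1-d)/d^2\big).$$

The points $y_k=(a_k,U\xi^k)$ lie in the subspace $S=\{(\sqrt A\,\zeta,t,U\zeta)\}$, and their coordinates $(\zeta,t)$ are $(\xi^k,t_k)$. On $S$,

$$2l\,q\le|t|^2-\beta|\zeta|^2,\qquad \beta=\frac{ldB}{|1-\xi|^2}-A.$$

Put $g_k=(v_k,-b_k)$, $\lambda=B(1/d-1)$ and $w_m(z)=\mathrm{Re}\frac{1-z^m}{1-z}$. Substitution gives

$$\begin{aligned}p_m&:=\langle g_k,y_k-y_{k-m}\rangle=(A-B)w_m(\xi)+\sum_jw_m(\xi_j)-\lambda(1-\mathrm{Re}\,\xi^m),\\ p_*&:=\langle g_k,y_k\rangle=(A-B+J)/2-\lambda.\end{aligned}\tag{3.1}$$

**Lemma 3.2.** *Let $K$ be a real-linear map from the $\zeta$-space to the $t$-space, with $|K|^2<\beta$. Set*

$$W(\zeta,t)=\frac1{2l}\Big(|r|^2+\frac{|K^\top r|^2}{\beta-|K|^2}\Big),\qquad r=t-K\zeta .$$

*Suppose that*

$$W(y_0-y_{-m})\le p_m\quad(0<m<N),\qquad W(y_0)\le p_*-J/2l.\tag{3.2}$$

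*Then $\{(v_k,\pi_k)\}$ is an orbit for some $\Lambda\in\mathcal C(l,d)$ with $\Lambda'(0)=0$.*

*Proof.* We have $W\ge0$. Also $W\ge q$ on $S$, because

$$|t|^2-\beta|\zeta|^2\le|r|^2+2\langle K^\top r,\zeta\rangle-(\beta-|K|^2)|\zeta|^2\le2lW.$$

The rotated forms $W_k(\zeta,t)=W(\xi^{-k}\zeta,(\xi_j^{-k}t_j)_j)$ and the form $|t|^2/2l$ have the same two properties. Therefore

$$\Theta(y)=\max\Big\{\frac{|t|^2}{2l},\ \max_k\Big[\frac J{2l}+\langle g_k,y-y_k\rangle+W_k(y-y_k)\Big]\Big\},$$

extended by $+\infty$ outside $S$, is admissible. By (3.2), the piece indexed by $k$ is active at $y_k$, and the first piece is active at $0$. Thus $g_k\in\partial\Theta(y_k)$ and $0\in\partial\Theta(0)$. Apply Lemma 2.1. □

*Proof of Theorem 3.1, first case.* Take $l=6/5$, $N=6$, $J=1$, $\xi_1=\xi^2$ and $A=B+1/2$. Write $[\alpha,\alpha']$ for $\alpha+i\sqrt3\,\alpha'$, and define

$$K[1,0]=[0.53,-0.07],\qquad K[0,1]=[-1.07,0.55].$$

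The entries of the following table are exact. Row $m$ concerns $y_0-y_{-m}$ and row $*$ concerns $y_0$. The last column is $2l$ times the right-hand side in (3.2), evaluated at $\lambda=0$.

| $m$ | $\zeta$ | $t$ | $r$ | $\lvert r\rvert^2$ | bound |
|---|---|---|---|---|---|
| 1 | [0.5, 0.5] | [1.5, 0.5] | [1.77, 0.26] | 3.3357 | 3.6 |
| 2 | [1.5, 0.5] | [1.5, −0.5] | [1.24, −0.67] | 2.8843 | 3 |
| 3 | [2, 0] | [0, 0] | [−1.06, 0.14] | 1.1824 | 1.2 |
| 4 | [1.5, −0.5] | [1.5, 0.5] | [0.17, 0.88] | 2.3521 | 2.4 |
| 5 | [0.5, −0.5] | [1.5, −0.5] | [0.70, −0.19] | 0.5983 | 0.6 |
| ∗ | [1, 0] | [1, 0] | [0.47, 0.07] | 0.2356 | 0.8 |

All the inequalities are strict. Let $B\to\infty$ with $1/d-1=B^{-2}$. Then $\beta\to\infty$ and $\lambda\to0$, so (3.2) holds for large $B$.

*Second case.* Take $d=9/10$, so that $B=9\lambda$. It suffices to obtain strict inequalities in (3.2) at $l=2$, since they persist for slightly smaller $l$.

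Let $N$ be even, $\omega=2\pi/N$ and $\tau=\tan(\omega/2)$. Choose

$$J=2,\quad \xi_1=-\bar\xi,\quad\xi_2=-1,\quad A=B+\tau^2,\quad K\zeta=\big(1.01\lambda\bar\zeta,\ 3\lambda\,\mathrm{Re}\,\zeta-\tau\,\mathrm{Im}\,\zeta\big).$$

We fix a small $\lambda>0$ and then let $N\to\infty$. Eventually $|K|\le4\lambda$, and $\beta\sim16.2\lambda/\omega^2$.

Put $\theta=m\omega$ and $\iota=(-1)^m$. The coordinates of $y_0-y_{-m}$ are $\zeta=1-e^{-i\theta}$ and $t=(1-\iota e^{i\theta},1-\iota)$. Since $2w_m(e^{i\phi})=1-\cos m\phi+\cot(\phi/2)\sin m\phi$, formula (3.1) becomes

$$p_m=\tfrac14|t|^2+(\tau^2/2-\lambda)(1-\cos\theta)+\tfrac\tau2(1-\iota)\sin\theta .$$

On the other hand,

$$\tfrac12\langle t,K\zeta\rangle=\Big(\frac{1+\iota}2\,1.01\lambda+\frac{1-\iota}2\,3\lambda\Big)(1-\cos\theta)-\tfrac\tau2(1-\iota)\sin\theta .$$

The sine terms cancel in the sum, and $\frac14|K\zeta|^2\le8\lambda^2(1-\cos\theta)$. Hence

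$$p_m-\tfrac14|r|^2\ge(1-\cos\theta)\times\begin{cases}0.01\lambda-8\lambda^2,&m\text{ even},\\ 2\lambda-8\lambda^2,&m\text{ odd}.\end{cases}\tag{3.3}$$

It remains to compare this margin with the second term of $W$.

For even $m$, we have $|t|=|\zeta|$. That term is then $O(\lambda\omega^2)(1-\cos\theta)$, which is negligible.

For odd $m$, we have $|K^\top r|\le8.02\lambda+2\tau+32\lambda^2$. That term is then at most

$$\big(8.02^2/64.8+O(\lambda)+o(1)\big)\lambda\omega^2,$$

whereas the margin (3.3) is at least $(1-4\lambda-o(1))\lambda\omega^2$. Since $8.02^2<64.8$, the required inequality is strict for small $\lambda$.

Finally, $W(y_0)=\frac12-2.005\lambda+O(\lambda^2)+o(1)$, while $p_*-J/4\ge\frac12-\lambda$. □

### 3.2. Sensitivity to the starting point

The next example shows that a rate cannot be obtained from nonexpansiveness in an equivalent metric, even under (1.3).

**Proposition 3.3.** *For all $l,d>0$, there are a strongly convex-strongly concave $\Lambda\in\mathcal C(l,d)$ on $\mathbb R\times\mathbb R$, a point $x^0$ and a number $\varrho>1$ such that $|(T^k)'(x^0)|\ge\varrho^k$ for all $k$.*

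*Proof.* Choose $H,B,G>0$ with $H<\min(l,1)$ and $2G<B^2<H(d-G)$. Set $P_b=Hv^2/2+bv\pi-G\pi^2/2$. For $|b|\le B$, the Hessian of $P_b$ satisfies the conditions of Lemma 2.1 strictly.

Let $x^k=((1-H)^k,0)$. Take disjoint closed discs with centres $x^k$ and radii $r_k$, none containing $0$. For any $\eta>0$ there is a smooth $\chi:\mathbb R^2\to[0,1]$, supported in the unit disc and equal to $1$ near $0$, with $|x||\chi'|+|x|^2|\chi''|\le\eta$. A slowly varying function of $\log|x|$ will do. Define

$$\Lambda(x)=P_0(x)+B\sum_{k\ge0}(-1)^k\chi\Big(\frac{x-x^k}{r_k}\Big)(v-v^k)\pi .$$

This function is $C^{1,1}$. Away from $0$, its Hessian is within $O(\eta)$ of some $P_b''$ with $|b|\le B$. So, for small $\eta$, it belongs to $\mathcal C(l,d)$ and is strongly convex-strongly concave.

The sequence $\{x^k\}$ is an orbit. With $Z=\mathrm{diag}(-1,1)$, the chain rule gives

$$(T^k)'(x^0)=Z^k\begin{pmatrix}H-1&B\\B&1-G\end{pmatrix}^k.$$

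This matrix has an eigenvalue $\varrho>1$, since its characteristic polynomial takes the value $(2-H)G-B^2<0$ at $1$. □

## 4. Convergence and convergence rate

Constraints are allowed again, and the spaces may be infinite-dimensional.

**Theorem 4.1.** *There is an absolute constant $l_0>0$ with the following property. Let $\Lambda\in\mathcal C(l,d)$ have a saddle point $x^\sharp$ over $\mathcal V^{\rm ad}\times\Pi^{\rm ad}$, and assume that*

$$\text{(i)}\quad l\le1,\ d\le3/4,\qquad\text{or}\qquad\text{(ii)}\quad l\le l_0,\ d<1.$$

*Then $\{x^k\}$ converges weakly to a saddle point, and*

$$\sum_k|x^{k+1}-x^k|^2\le C|x^0-x^\sharp|^2,\tag{4.1}$$

$$|x^{k+1}-x^k|\le C|x^{j+1}-x^j|\qquad(j\le k).\tag{4.2}$$

*Consequently $|x^{k+1}-x^k|\le C'|x^0-x^\sharp|/\sqrt{k+1}$. The constants are absolute in case (i) and depend only on $d$ in case (ii).*

**Proposition 4.2.** *For every $l<2$ there is $d>0$ such that weak convergence and (4.1) hold for all $\Lambda\in\mathcal C(l,d)$ with a saddle point over $\mathcal V^{\rm ad}\times\Pi^{\rm ad}$. The constant depends only on $l$.*

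**Remark 4.3.** By Proposition 2.2, the order $k^{-1/2}$, the bound $d<1$ in (ii) and the bound $l<2$ in Proposition 4.2 are all optimal. By Theorem 3.1, these two bounds cannot be combined, and necessarily $l_0<6/5$. The proof gives a small $l_0$, which we have not evaluated.

**Remark 4.4.** Region (i) contains (1.3). No weak continuity of $\Lambda'$ is assumed.

# Appendix: proofs of the convergence results

## Appendix A. Multipliers

The letter $z$ denotes both the shift $(zy)_k=y_{k+1}$ on two-sided sequences and its Fourier symbol $e^{i\omega}$. Set

$$\Delta=z-1,\qquad c=\cos\omega,\qquad s=|1-z|^2=2(1-c).$$

The $\ell^2$ norm is $\|\cdot\|$. After complexification, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product. All Fourier series have real, rapidly decreasing coefficients. Constants, including those implicit in $\gtrsim$, depend only on $l$ and $d$.

### A.1. A many-point inequality

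Let $\Theta$ be admissible, let $\{y_k\}$ be bounded and let $g_k\in\partial\Theta(y_k)$. Define

$$\sigma_{k,m}=\Theta(y_{k-m})-\Theta(y_k)-\langle g_k,y_{k-m}-y_k\rangle\ge0,\qquad\sigma_m=\sum_k\sigma_{k,m}.$$

A *filter* is a nonzero series $h=\sum h_mz^m$ with $\sum h_m=0$. Set $M(h)=\frac12\sum|h_m|$ if $h_m\le0$ for all $m\neq0$, and $M(h)=\sum|h_m|$ otherwise.

**Lemma A.1.** *For every filter $h$ and every $k$,*

$$\sum_m|h_m|\sigma_{k,m}\ge\frac1{M(h)}\,q\Big(\sum_mh_my_{k-m}\Big).$$

*Proof.* Let $Y=\sum h_my_{k-m}$, $M=M(h)$ and $\Gamma(y)=\Theta(y)-\Theta(y_k)-\langle g_k,y-y_k\rangle$. Both $\Gamma$ and $\Gamma-q(\cdot-y_k)$ are convex and have their minimum $0$ at $y_k$.

In the first case, Jensen's inequality bounds the left-hand side below by $M\Gamma(y_k-Y/M)\ge q(Y)/M$.

In the second case, let $y^\pm=\frac2M\sum h_m^\pm y_{k-m}$. The left-hand side is at least

$$\frac M2\big(\Gamma(y^+)+\Gamma(y^-)\big)\ge M\Gamma\Big(\frac{y^++y^-}2\Big)+Mq\Big(\frac{y^+-y^-}2\Big)\ge\frac{q(Y)}M.\qquad\square$$

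### A.2. Certificates

A *multiplier* is a series

$$\psi=\gamma+\sum_{m\ne0}\gamma_m(1-z^m),\qquad\gamma,\gamma_m\ge0.$$

It is *balanced* if $\gamma=0$ and $\sum m\gamma_m=0$. In that case $\psi/s$ is smooth.

A *certificate* is a triple $(\psi,\varphi,\kappa)$ in which $\psi$ and $\varphi$ are multipliers and $\kappa$ is a finite sum

$$\kappa=\sum_it_i\frac{|h^i|^2}{M(h^i)},\qquad t_i\ge0,\qquad\sum_it_i|h^i_m|\le\gamma_m\quad(m\ne0).$$

Here the $h^i$ are filters and the $\gamma_m$ are the coefficients of $\psi$. The *reserve* of the certificate is $\sum_{m\ne0}(\gamma_m-\sum_it_i|h_m^i|)\sigma_m$. A certificate is balanced if $\psi$ and $\varphi$ are. Certificates form a convex cone.

Given complex vectors $v,a,\pi,b$, define $n,\nu,u$ by

$$zn=(1-z)v-a,\qquad z\nu=(1-z)\pi+b,\qquad u=\pi+b/d.\tag{A.1}$$

To a certificate we attach the form

$$Q=\kappa\,q(a,u)-\langle\psi v,a\rangle+\langle\psi b,u\rangle-\langle\varphi v,n\rangle-\langle\psi\pi,\nu\rangle.\tag{A.2}$$

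Set $w=\mathrm{Re}\big(\psi/(1-z)\big)$. Then $Q=Q_{\mathcal V}+Q_\Pi$, where

$$Q_{\mathcal V}=\mathrm{Re}\big((1-z)\varphi\big)|v|^2+\langle(z\varphi-\psi)v,a\rangle+\frac\kappa{2l}|a|^2,\tag{A.3}$$

$$Q_\Pi=(\mathrm{Re}\,\psi-w)|\nu|^2+\big(w+(1/d-1)\mathrm{Re}\,\psi\big)|b|^2-\frac{\kappa d}2|u|^2.\tag{A.4}$$

To check (A.4), expand $|\nu|^2$ and use $s(\mathrm{Re}\,\psi-w)=\mathrm{Re}((1-z)\psi)$ and $2(1-z)(\mathrm{Re}\,\psi-w)=\bar\psi-z\psi$. Similarly, $2(1-z)w=\psi-z\bar\psi$ gives

$$Q_{\mathcal V}=w|n|^2+\Big(\frac\kappa{2l}-w\Big)|a|^2\qquad\text{if }\varphi=\bar\psi.\tag{A.5}$$

Put $E_{\mathcal V}=s(|v|^2+|a|^2)$, $E_\Pi=s|\pi|^2+|b|^2$ and $E=E_{\mathcal V}+E_\Pi$. The form $E_\Pi$ is equivalent to $|\nu|^2+|b|^2$, and $E_\Pi\gtrsim s|u|^2$.

Since $\mathcal C(l,d)$ increases with its parameters, we may assume that $(l,d)=(1,3/4)$ in case (i), and that $l=l_0$ and $3/4\le d<1$ in case (ii).

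**Lemma A.2.** *For a suitable $l_0\in(0,1]$, in both cases there is a balanced certificate with $Q\gtrsim sE$ and with reserve $\gtrsim3\sigma_{-1}+\sigma_3$.*

*Proof.* We use the balanced multipliers

$$f_j=j(1-\bar z)+(1-z^j)=s\big(j+(j-1)z+\dots+z^{j-1}\big).$$

They are also filters, with $M(f_j)=j+1$. The functions $\kappa_j=|f_j|^2/(j+1)$ are

$$\kappa_1=s^2/2,\qquad\kappa_2=s^2(5+4c)/3,\qquad\kappa_3=s^2(2+4c+3c^2).$$

For $\psi_0=f_1+f_2+f_3$, one finds

$$w_0=s^2/2,\qquad\mathrm{Re}\,\psi_0=s(5+3c+2c^2),\qquad \mathrm{Re}\,\psi_0-w_0=s(4+4c+2c^2)\ge2s.$$

We first construct, in each case, a balanced certificate with

$$Q_{\mathcal V}\ge0,\qquad Q_\Pi\gtrsim sE_\Pi.\tag{A.6}$$

*Case (i).* Take $\psi=\psi_0$, $\varphi=\bar\psi_0$ and

$$\kappa=\kappa_1+\kappa_2+\kappa_3/6=s^2(5+4c+c^2)/2.$$

Since $\kappa\ge2w_0$, (A.5) gives $Q_{\mathcal V}\ge0$.

The first two terms of (A.4) add up to $s(4+4c+2c^2)|\nu|^2+\frac s3(8+2c^2)|b|^2$. Also $(z-1)u=\frac{4z-1}3b-z\nu$. By the Schwarz inequality, the ratio of $\kappa d|u|^2/2$ to these two terms is at most

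$$\frac1{32}\left[\frac{3(5+4c+c^2)}{2+2c+c^2}+\frac{(5+4c+c^2)(17-8c)}{4+c^2}\right].$$

The first fraction is less than $8$, because $5c^2+4c+1>0$. The second is less than $24$, because $11-28c+39c^2+8c^3\ge11-28c+31c^2>0$. By compactness, (A.6) follows.

*Case (ii).* We modify $\psi_0$ so that $w$ vanishes at low frequencies. Let $\chi$ be a fixed smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $\chi_r(\omega)=\chi(\omega/r)$, put

$$h=s(1-\chi_r),\qquad e=-\tfrac12(1-z)(s^2-h^2)=\sum_{m\ne0}e_m(1-z^m).$$

Then $\sum me_m=0$. Let $\beta_m=|e_m|+|(s\chi_r)_m|$ for $m\neq0$. As $r\to0$, both $e$ and $s\chi_r$ tend to $0$ in $C^1$, so $\sum\beta_m\to0$. Fix $r$ so small that $\sum\beta_m\le1/4$ and $M(h)\le5$. Define

$$\psi=\psi_0+e+\sum_{m\ge2}(\beta_m+\beta_{1-m})\big[(1-z^m)+(1-z^{1-m})-(1-z)\big].$$

Each bracket divided by $1-z$ equals $\sum_{j=1}^{m-1}(z^j-\bar z^j)$, which is purely imaginary. Hence $w=h^2/2$.

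For $m\ne0,1$, the coefficient $\gamma_m$ exceeds that of $\psi_0$ by at least $|(s\chi_r)_m|$. Moreover $\gamma_1\ge3/4$. Thus $\psi$ is a balanced multiplier, and

$$\gamma_m\ge|h_m|/2\quad(m\neq0),\qquad\mathrm{Re}\,\psi-w\ge s,\qquad0\le w\le2s.$$

Therefore $(\psi,\bar\psi,\tau w)$ is a certificate for $0<\tau\le1/5$.

On the support of $w$, the function $s$ is bounded away from zero. There, $d|u|^2/2\le C_r(|\nu|^2+|b|^2)$, uniformly in $d\in[3/4,1]$. Fix $\tau\le1/5$ with $\tau C_r\le1/4$, and set $l_0=\tau/2$. Then (A.5) gives $Q_{\mathcal V}\ge0$, and (A.4) gives

$$Q_\Pi\ge\tfrac s2|\nu|^2+(1/d-1)s|b|^2.$$

This proves (A.6).

*Strict positivity.* Consider the balanced certificate $(f_3,2\bar f_2,\frac78\kappa_3)$, whose reserve is $(3\sigma_{-1}+\sigma_3)/8$. It satisfies

$$\mathrm{Re}((1-z)\varphi)=s^2,\qquad z\varphi-\psi=-s(1-z)^2,\qquad\kappa\ge\tfrac7{12}s^2.$$

Since $l\le1$, (A.3) gives $Q_{\mathcal V}\ge s^2(|v|^2-|v||a|+\frac7{24}|a|^2)\gtrsim sE_{\mathcal V}$. By (A.4), $Q_\Pi\ge-CsE_\Pi$. Add a small multiple of this certificate to the one satisfying (A.6). □

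**Lemma A.3.** *In cases (i) and (ii), there is a certificate with $Q\gtrsim E$, $\psi(1)>0$ and $\varphi(1)>0$. The same is true for each $l<2$ if $d$ is small enough.*

*Proof.* For $0<\gamma<\min(1,2-l)$, take

$$\psi=\gamma+(1-\bar z),\qquad\varphi=\gamma+(1-\gamma)(1-\bar z),\qquad\kappa=s.\tag{A.7}$$

Then

$$Q_{\mathcal V}=s\big((1-\gamma/2)|v|^2-\langle v,a\rangle+|a|^2/2l\big)\gtrsim E_{\mathcal V},$$

$$Q_\Pi=\big(1+(\gamma-d)/2\big)s|\pi|^2+\gamma|b|^2/d+O(\sqrt s\,|\pi||b|),$$

with an absolute constant in the last term. This settles the case of small $d$.

In cases (i) and (ii), consider also $\psi=1+\frac12(1-\bar z)$, $\varphi=\bar\psi$ and $\kappa=\tau's$, for which $w=s/4$. For small $\tau'>0$, (A.4) gives $Q_\Pi\gtrsim E_\Pi$, since $d<1$. Formula (A.3) and Young's inequality give $Q_{\mathcal V}\ge-Cs^2|v|^2$. Add to this certificate a small multiple of (A.7) and a large multiple of the certificate of Lemma A.2. □

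## Appendix B. Convergence

We prove (4.1) and weak convergence from Lemma A.3. This covers Proposition 4.2 as well.

*Regularization.* Translate $x^\sharp$ to $0$ and subtract from $\Lambda$ its tangent affine function there. Move the linear terms into the indicator functions of the constraints. Then $\Lambda(0)=0$, $\Lambda'(0)=0$ and

$$T(x)=\big(\mathrm{prox}_F(v-a),\ \mathrm{prox}_G(\pi+b)\big).$$

The convex functions $F$, $G$ and $\Theta$ have their minimum $0$ at the origin.

For $\mu\ge0$, define $T_\mu$ in the same way from $F_\mu=F+\frac\mu2|\cdot|^2$ and $G_\mu=G+\frac\mu2|\cdot|^2$. The map $T_\mu$ fixes $0$, is $C/(1+\mu)$-Lipschitz, and satisfies

$$|T_\mu x-T_{\mu'}x|\le C|\mu-\mu'||x|.\tag{B.1}$$

Fix a starting point $\hat x$ and let $x_k=T_\mu^{k+1}\hat x$ for $k\ge0$. Set

$$(a_k,b_k)=\Lambda'(x_k),\qquad y_k=(a_k,\pi_k+b_k/d),\qquad g_k=(v_k,-b_k)\in\partial\Theta(y_k).$$

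The proximal steps provide $n_k\in\partial F_\mu(v_k)$ and $\nu_k\in\partial G_\mu(\pi_k)$ with

$$(n_{k+1},\nu_{k+1})=x_k-x_{k+1}-\Psi(x_k),\qquad(n_0,\nu_0)=\hat x-x_0-\Psi(\hat x).\tag{B.2}$$

*An a priori estimate.* Suppose that $\mu>0$ and that the orbit decays geometrically. Extend all sequences by zero for $k<0$. Function values cancel under summation, so

$$\langle\psi g,y\rangle=\gamma\langle g,y\rangle+\sum_m\gamma_m\sigma_m .$$

By Lemma A.1 and Parseval's identity, this is at least the mean of $\kappa q$ over the unit circle, evaluated at the Fourier transform of $y$. The same identity for $F_\mu$ and $G_\mu$ gives

$$\langle\varphi v,n\rangle+\langle\psi\pi,\nu\rangle\gtrsim\mu\|x\|^2.$$

By (B.2), the sequence $(n,\nu)$ differs from the one defined by (A.1) only at index $0$, where the difference is $\hat x-\Psi(\hat x)$. Integrating (A.2) for the certificate of Lemma A.3 therefore yields

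$$\|\Delta x\|^2+\|b\|^2+\mu\|x\|^2\le C|\hat x|\big(|(\varphi v)_0|+|(\psi\pi)_0|\big).$$

Since $|x_m|\le\sqrt{m+1}\,\|\Delta x\|$, the right-hand side is at most $C|\hat x|\|\Delta x\|$. Thus

$$\|\Delta x\|^2+\|b\|^2+\mu\|x\|^2\le C|\hat x|^2,\tag{B.3}$$

with $C$ independent of $\mu$.

*Continuation.* Call $\mu$ *good* if all orbits of $T_\mu$ decay geometrically. Large values of $\mu$ are good. Fix $\mu_0>0$ and an integer $N\ge4C/\mu_0$.

If $\mu\ge\mu_0$ is good, (B.3) shows that for every $\hat x$ there is $k\in[1,N]$ with $|T_\mu^k\hat x|\le|\hat x|/2$. By (B.1), $|T_{\mu'}^k\hat x|\le3|\hat x|/4$ whenever $|\mu'-\mu|$ is below a bound independent of $\mu$ and $\hat x$. Such a $\mu'$ is good.

Hence every $\mu>0$ is good. Letting $\mu\to0$ in finite partial sums of (B.3) proves (4.1), and also $\sum|b_k|^2<\infty$ for the original orbit.

*Weak convergence.* Let $\mu=0$. By (B.2) and monotonicity,

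$$\tfrac12|x_{k+1}|^2-\tfrac12|x_k|^2\le-\langle\Psi(x_k),x_{k+1}\rangle\le-\langle a_k,\Delta v_k\rangle+\langle b_k,\Delta\pi_k\rangle.$$

Since $\Lambda'$ is Lipschitz, the function $\Phi=\frac12|x|^2+\Lambda$ satisfies

$$\Phi(x_{k+1})-\Phi(x_k)\le2\langle b_k,\Delta\pi_k\rangle+C|\Delta x_k|^2.$$

The right-hand side is absolutely summable. Also $\Phi\ge\frac{1-d}2|x|^2$, because $\Omega\ge0$. Thus $\Phi(x_k)$ converges and the orbit is bounded.

By (B.2), $\Psi(x_k)+(n_k,\nu_k)\to0$. The graph of the maximal monotone operator $\Psi+\partial F\times\partial G$ is sequentially weak-strong closed, so weak cluster points are saddle points.

Let $x'$ and $x''$ be two such points. Apply the preceding argument with each of them as $x^\sharp$, and subtract the two convergent sequences. It follows that $\langle x_k,x'-x''+\Lambda'(x')-\Lambda'(x'')\rangle$ converges. Hence, by convexity of $\Omega$,

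$$0=|x'-x''|^2+\langle\Lambda'(x')-\Lambda'(x''),x'-x''\rangle\ge(1-d)|x'-x''|^2.$$

So $x'=x''$. □

## Appendix C. Convergence rate

We prove (4.2) for $T_\mu$ with $\mu>0$, with a constant independent of $\mu$. The case $\mu=0$ then follows from (B.1). Since the starting point is arbitrary, it suffices to show that $|\Delta x_N|\le C\delta$ for all $N\geq0$, where $\delta=|x_0-\hat x|$.

*Second differences.* This time, extend every sequence to $k<0$ by its value at $0$. The first differences are absolutely summable. For a balanced multiplier, function values cancel because $\sum m\gamma_m=0$, and summation by parts gives

$$\sum_m\gamma_m\sigma_m=\langle(\psi/s)\Delta g,\Delta y\rangle.\tag{C.1}$$

Likewise, $\langle(\varphi/s)\Delta v,\Delta n\rangle$ and $\langle(\psi/s)\Delta\pi,\Delta\nu\rangle$ are nonnegative.

The differenced sequences satisfy (A.1) except at one index. There the error has norm $|\Psi(x_0)+(n_0,\nu_0)|$, which is at most $C\delta$ by (B.2).

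Take the certificate of Lemma A.2, and integrate $Q/s$ at the Fourier transforms of the differenced sequences. Lemma A.1, formula (C.1) and the bound $|\Delta x_m|\le\sqrt{m+1}\,\|\Delta^2x\|$ give

$$\|\Delta^2x\|^2+\|\Delta^2a\|^2+\|\Delta b\|^2+3\sigma_{-1}+\sigma_3\le C\delta\|\Delta^2x\|.$$

The left-hand side is therefore at most $C\delta^2$.

We also need a bound on $\sigma_1$. Apply (C.1) to each term of the identity

$$f_1+\tfrac15f_4-\tfrac12f_3=\tfrac1{10}s(1-z)^2(3+2z).$$

This gives

$$\sigma_1\le\tfrac12(3\sigma_{-1}+\sigma_3)+\tfrac12\|\Delta^2g\|\|\Delta^2y\|\le C\delta^2.$$

*The last residual.* For $k\ge0$, firm nonexpansiveness of the proximal maps yields

$$\tfrac12|\Delta x_{k+1}|^2-\tfrac12|\Delta x_k|^2\le-\langle\Delta a_k,\Delta v_{k+1}\rangle+\langle\Delta b_k,\Delta\pi_{k+1}\rangle.\tag{C.2}$$

From the definition of $\sigma_{k,m}$,

$$0\le\sigma_{k+2,2}=\sigma_{k+2,1}+\sigma_{k+1,1}+\langle\Delta a_k,\Delta v_{k+1}\rangle-\langle\Delta b_{k+1},\Delta\pi_k+\Delta b_k/d\rangle.$$

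Put $\eta_k=\langle\Delta b_k,\Delta\pi_k\rangle$. The right-hand side of (C.2) is then at most

$$\sigma_{k+2,1}+\sigma_{k+1,1}-\tfrac1d\langle\Delta b_{k+1},\Delta b_k\rangle+\langle\Delta b_k+\Delta b_{k+1},\Delta^2\pi_k\rangle+\eta_k-\eta_{k+1}.$$

Sum over $0\le k<N$. The preceding estimates and $|\Delta x_0|\le C\delta$ give

$$|\Delta x_N|^2\le C\delta^2+C\delta|\Delta x_N|.$$

This proves (4.2). Squaring (4.2), summing over $j\le k$ and using (4.1) gives the rate. □
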